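# CONVERSE MULTIOBJECTIVE DUALITY WITHOUT FRITZ JOHN CONDITIONS

Claude

*Autonomous unpublished manuscript*

A short proof is given of the converse duality theorem of Gulati and Ahmad for a Mond-Weir type dual of a multiobjective fractional program. The hypotheses are those of the original proof: at the dual solution the second partial derivatives are continuous, the weights are positive, the gradients of all the parametrized objectives are linearly independent, and the Hessian of the Lagrangian is definite. The theorem follows from the implicit function theorem and a single differentiation. The strong duality theorem is also proved directly.

**Keywords.** Multiobjective fractional programming, Mond-Weir dual, converse duality, efficiency, implicit function theorem.

## 1. Introduction

Egudo (1989) and Mukherjee (1991) obtained duality results for efficient solutions of multiobjective programs and multiobjective fractional programs, respectively. Gulati and Ahmad (1998) removed the constraint qualification from strong duality in the fractional case and added a converse duality theorem, which is the subject of this paper. Their primal problem is

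$$
(VFP)\qquad \text{Minimize}\quad F(x)=\left(\frac{f_1(x)}{h_1(x)},\dots,\frac{f_k(x)}{h_k(x)}\right)\quad\text{subject to}\quad x\in X=\{x\in R^n: g(x)\leqq 0\}.
$$

Here $f,h:R^n\to R^k$ and $g:R^n\to R^m$ are differentiable. On $X$, every $h_j$ is positive and $f_1,\dots,f_p$ are nonnegative, where $0\leqq p\leqq k$. (They also take $h_{p+1},\dots,h_k$ to be linear, which will not be needed.)

Let $\phi(y,v)\in R^k$ have the components $\phi_j(y,v)=f_j(y)-v_jh_j(y)$. The dual problem is

$$
(VMD)\qquad \text{Maximize}\quad v=(v_1,\dots,v_k)
$$

over the set $Z$ of all $(y,u,v,w)\in R^n\times R^k\times R^k\times R^m$ satisfying

$$u^T\nabla\phi(y,v)+w^T\nabla g(y)=0, \tag{1}$$

$$\phi(y,v)\geqq 0, \tag{2}$$

$$w^Tg(y)\geqq 0, \tag{3}$$

$$v_1,\dots,v_p\geqq 0,\qquad (u,w)\geq 0. \tag{4}$$

The original proof of the converse theorem, the only one known to us, applies the Fritz John conditions to the dual, in the manner of Craven and Mond (1971). It introduces seven groups of multipliers, bound by eleven relations, and eliminates them in turn, excluding an abnormal case on the way. The Fritz John theorem is needed there with equality constraints. Its usual proof combines the implicit function theorem with a theorem of the alternative (Mangasarian, 1969). Birbil, Frenk and Still (2007) prove it without implicit functions, but this leaves the elimination unchanged.

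The proof below uses no multipliers for the dual and no theorem of the alternative. If a dual point violates a primal constraint or has slack in (2), we raise the weights of the violated constraints and shrink the slack, both linearly in a parameter $t$. This increases $w^Tg(y)$ to first order in $t$, which leaves room to increase every $v_j$ by $t^2$. The argument also covers the dual with the constraint $\sum_j u_j=1$, for which Gulati and Ahmad (1998, Remark 3) could not obtain the theorem.

The tools are classical. Solving the stationarity equation implicitly is an idea from the early converse theorems for Wolfe's dual (see Huard, 1962 and Mangasarian, 1962). The bordered Jacobian and the envelope type formula (9) are standard in sensitivity analysis (Fiacco, 1976). Our contribution is the perturbation (6)–(7), which yields primal feasibility and equality of the objective values in one step.

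For vectors, $a\leqq b$ and $a<b$ are meant componentwise, while $a\leq b$ means $a\leqq b$ and $a\neq b$. The norm is Euclidean and $e=(1,\dots,1)^T$. Gradients are rows, and $\nabla$ and $\nabla^2$ act only on the variable in $R^n$. A function has *continuous partial derivatives at a point* if these exist near the point and are continuous at it.

**Definition 1.** A point $\bar x\in X$ is *efficient* (*weakly efficient*) for (VFP) if no $x\in X$ has $F(x)\leq F(\bar x)$ (respectively $F(x)<F(\bar x)$). A point $(\bar y,\bar u,\bar v,\bar w)\in Z$ is *efficient* (*weakly efficient*) for (VMD) if no $(y,u,v,w)\in Z$ has $v\geq\bar v$ (respectively $v>\bar v$).

Every efficient point is weakly efficient.

## 2. Weak Duality

Weak duality enters only as a hypothesis, as it does in the original statements. Convexity conditions that guarantee it are given in Gulati and Ahmad (1998, Theorems 1–3).

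**Definition 2.** *Weak duality holds* if $F(x)\nleq v$ for all $x\in X$ and $(y,u,v,w)\in Z$.

**Remark 1.** Suppose that weak duality holds and that $F(\bar x)=\bar v$, where $\bar x\in X$ and $(\bar y,\bar u,\bar v,\bar w)\in Z$. Then both points are efficient, since a better primal point would give $F(x)\leq\bar v$ and a better dual point would give $F(\bar x)\leq v$.

## 3. Strong and Converse Duality Theorems

We use the ordinary implicit function theorem with one parameter. Since continuity of the derivatives is assumed at only one point, we recall the standard proof, which needs no more (cf. Nijenhuis, 1974).

**Lemma 1.** Let $\Phi:R^N\times R\to R^N$ vanish at $(\bar z,0)$ and have continuous first partial derivatives there. Suppose that its Jacobian $J$ with respect to $z$ at that point is nonsingular. Then for small $|t|$ the equation $\Phi(z,t)=0$ has a solution $z(t)$ such that $z(0)=\bar z$ and $z'(0)$ exists.

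**Proof.** Let $c=\partial_t\Phi(\bar z,0)$. The mean value theorem, applied one coordinate at a time, gives

$$\Phi(z_1,t_1)-\Phi(z_2,t_2)=J(z_1-z_2)+c\,(t_1-t_2)+o\big(\|z_1-z_2\|+|t_1-t_2|\big) \tag{5}$$

as both points tend to $(\bar z,0)$. Hence, for small $|t|$, the map $z\mapsto z-J^{-1}\Phi(z,t)$ has Lipschitz constant at most $1/2$ on a fixed small closed ball about $\bar z$, and it moves $\bar z$ by $O(|t|)$. It therefore maps the ball into itself and has a fixed point $z(t)=\bar z+O(|t|)$. Now (5) gives $0=J(z(t)-\bar z)+ct+o(|t|)$, so $z'(0)=-J^{-1}c$. □

The next result contains Theorem 4 of Gulati and Ahmad (1998). It is included for completeness and is not used for converse duality. The argument is the familiar nearest point proof of Gordan's theorem.

**Theorem 1. (Strong Duality).** Let $\bar x$ be weakly efficient for (VFP) and put $\bar v=F(\bar x)$. Then $(\bar x,\bar u,\bar v,\bar w)\in Z$ for some $\bar u$ and $\bar w$. If weak duality holds, this point is efficient for (VMD).

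**Proof.** Consider the functions $\phi_1(\cdot,\bar v),\dots,\phi_k(\cdot,\bar v)$ and those $g_i$ for which $g_i(\bar x)=0$. All of them vanish at $\bar x$. Let $C$ be the convex hull of their transposed gradients at $\bar x$, and let $c$ be the point of $C$ of least norm. Then $a^Tc\geqq\|c\|^2$ for all $a\in C$.

If $c\neq0$, all these functions are negative at $x=\bar x-tc$ for small $t>0$. So are the remaining $g_i$, by continuity. Thus $x\in X$ and $F(x)<\bar v$, contrary to weak efficiency.

Hence $0\in C$. Take as $(\bar u,\bar w)$ the coefficients of a convex combination equal to $0$, with $\bar w_i=0$ when $g_i(\bar x)<0$. Then (1) holds, and (2) and (3) hold with equality. Condition (4) holds because the coefficients are nonnegative with sum $1$ and $f_1(\bar x),\dots,f_p(\bar x)\geqq0$. Remark 1 gives the last assertion. □

We now prove the main result, which contains Theorem 5 of Gulati and Ahmad (1998). See Remark 2 for a misprinted index in its hypothesis (ii).

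**Theorem 2. (Converse Duality).** Let $(\bar y,\bar u,\bar v,\bar w)$ be weakly efficient for (VMD), and let $f$, $h$, $g$ have continuous second partial derivatives at $\bar y$. Assume that

(i) $\bar u>0$,

(ii) the $k$ rows of $A=\nabla\phi(\bar y,\bar v)$ are linearly independent, and

(iii) $H=\nabla^2\big(\bar u^T\phi(\bar y,\bar v)+\bar w^Tg(\bar y)\big)$ is positive or negative definite.

Then $\bar y\in X$ and $F(\bar y)=\bar v$. If weak duality holds, $\bar y$ is efficient for (VFP).

**Proof.** Define the slack $s\geqq0$ and the violation $b\geqq0$ by

$$s=\phi(\bar y,\bar v),\qquad b_i=\max\{g_i(\bar y),0\},\quad i=1,\dots,m.$$

It suffices to show that $b=0$ and $s=0$. Indeed, $b=0$ gives $\bar y\in X$ and hence $h(\bar y)>0$. Then $s=0$ gives $F(\bar y)=\bar v$, and Remark 1 applies.

Suppose that $(b,s)\neq0$. Put

$$v(t)=\bar v+t^2e,\qquad w(t)=\bar w+tb, \tag{6}$$

and consider the following $n+k$ equations in $(y,u)$:

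$$u^T\nabla\phi(y,v(t))+w(t)^T\nabla g(y)=0,\qquad \phi(y,v(t))=(1-t)s. \tag{7}$$

At $t=0$ they are solved by $(\bar y,\bar u)$, and their Jacobian with respect to $(y,u)$ there is

$$J=\begin{pmatrix}H&A^T\\ A&0\end{pmatrix}. \tag{8}$$

This matrix is nonsingular: if $Hd+A^Ta=0$ and $Ad=0$, then $d^THd=0$, so $d=0$ by (iii) and then $a=0$ by (ii). By Lemma 1, (7) has a solution $(y(t),u(t))$ that starts at $(\bar y,\bar u)$ and is differentiable at $t=0$.

Since $v'(0)=0$, the second equation in (7) gives $Ay'(0)=-s$. By (1), $\bar w^T\nabla g(\bar y)=-\bar u^TA$. Therefore, using (i) for the final inequality,

$$\frac{d}{dt}\Big[w(t)^Tg(y(t))\Big]_{t=0}=b^Tg(\bar y)-\bar u^TAy'(0)=\|b\|^2+\bar u^Ts>0. \tag{9}$$

It follows that $(y(t),u(t),v(t),w(t))\in Z$ for small $t>0$. Constraints (1) and (2) hold by (7). Constraint (3) holds by (9) and $\bar w^Tg(\bar y)\geqq0$. Constraint (4) holds because $u(t)\to\bar u>0$, $w(t)\geqq\bar w$ and $v(t)>\bar v$. But $v(t)>\bar v$ contradicts weak efficiency. □

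**Remark 2.** In the text of Gulati and Ahmad (1998), the index range in (ii) reads $j=2,\dots,k$. It must be read as $j=1,2,\dots,k$. Their step from (40) to (41) uses all $k$ gradients, and with the shorter range the statement is false.

To see this, let $n=m=1$, $k=2$, $p=0$, $h_1=h_2=1$ and

$$f_1(x)=x-x^2,\qquad f_2(x)=-x-x^2,\qquad g(x)=1-x.$$

The point $\bar y=0$, $\bar u=(1,1)$, $\bar v=(0,0)$, $\bar w=0$ lies in $Z$. It is efficient, because (2) gives $v_1+v_2\leqq-2y^2\leqq0$ on $Z$. Moreover $\bar u>0$, $\nabla\phi_2(\bar y,\bar v)=-1\neq0$ and $H=-4$. Yet $g(\bar y)=1$, so $\bar y\notin X$.

**Remark 3.** Hypotheses (ii) and (iii) were used only to show that the matrix (8) is nonsingular. Theorem 2 therefore holds with this single condition in their place. Case (b) of Section 4 shows that the condition is strictly weaker.

**Remark 4.** Theorem 2 remains true when $\sum_ju_j=1$ is added to the constraints of (VMD). At the end of the proof, divide $(u(t),w(t))$ by the positive number $\sum_ju_j(t)$. This preserves (1)–(4), restores the added constraint and leaves $v(t)$ unchanged.

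## 4. Particular Cases

(a) If $h_j\equiv1$ for all $j$ and $p=0$, the primal problem is to minimize $f(x)$ over $X$. Eliminating $v$ from (VMD) gives the Mond-Weir type dual

$$\text{Maximize}\quad f(y)\quad\text{subject to}\quad u^T\nabla f(y)+w^T\nabla g(y)=0,\quad w^Tg(y)\geqq0,\quad (u,w)\geq0.$$

If $(\bar y,\bar u,\bar w)$ is weakly efficient for this problem, then $(\bar y,\bar u,f(\bar y),\bar w)$ is weakly efficient for (VMD). Under the remaining hypotheses of Theorem 2 we obtain $\bar y\in X$. Here $s=0$, and the derivative in (9) is simply $\|b\|^2$.

(b) If $k=1$, Theorem 2 is a converse duality theorem for a scalar fractional program, and (ii) says that $\nabla f_1(\bar y)\neq\bar v_1\nabla h_1(\bar y)$. For example, take $n=m=1$, $p=0$, $f_1(x)=x$, $h_1=1$ and $g(x)=1-x$. The dual constraints reduce to $u=w>0$ and $v\leqq y\leqq1$, so $(1,1,1,1)$ is optimal. At this point $H=0$ and (iii) fails. However, $A=1$, so the matrix (8) is nonsingular and Remark 3 applies.

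## References

Birbil, Ş. İ., J. B. G. Frenk and G. J. Still (2007), An elementary proof of the Fritz-John and Karush-Kuhn-Tucker conditions in nonlinear programming, *European J. Oper. Res.* 180, 479-484.

Craven, B. D. and B. Mond (1971), On converse duality in nonlinear programming, *Oper. Res.* 19, 1075-1078.

Egudo, R. R. (1989), Efficiency and generalized convex duality for multiobjective programs, *J. Math. Anal. Appl.* 138, 84-94.

Fiacco, A. V. (1976), Sensitivity analysis for nonlinear programming using penalty methods, *Math. Programming* 10, 287-311.

Gulati, T. R. and I. Ahmad (1998), Multiobjective duality using Fritz John conditions, *Asia-Pacific J. Oper. Res.* 15, 63-74.

Huard, P. (1962), Dual programs, *IBM J. Res. Develop.* 6, 137-139.

Mangasarian, O. L. (1962), Duality in nonlinear programming, *Quart. Appl. Math.* 20, 300-302.

Mangasarian, O. L. (1969), *Nonlinear Programming*, McGraw-Hill, New York.

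Mukherjee, R. N. (1991), Generalized convex duality for multiobjective fractional programs, *J. Math. Anal. Appl.* 162, 309-316.

Nijenhuis, A. (1974), Strong derivatives and inverse mappings, *Amer. Math. Monthly* 81, 969-980.
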